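# Constant-factor measure correction for the 3-additive Choquet integral in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Choquet kernel machine is trained without monotonicity constraints, so the set function that it returns has to be corrected. Isotonic regression does this on all $2^m$ subsets of the $m$ attributes. For 3-additive set functions, we give a correction that is evaluated in polynomial time by semidefinite programming. Its output is always monotone and never below the input. It exceeds a monotone input by a factor of at most 7, whatever the value of $m$. The proof rests on a Grothendieck-type inequality for monotone cubic polynomials. As a consequence, under any distribution with binary labels, a monotone Choquet integral can be learned in polynomial time with absolute loss at most $7\,\mathrm{OPT}+\varepsilon$, where OPT is the loss of the best 3-additive capacity. For corrections that never lower their input, order 3 is the limit: unless P = NP, no constant factor is attainable in polynomial time at order 4. Finally, set functions with non-negative Möbius coefficients lose a factor of $m^{1/15}$ on some 3-additive capacities.

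**KEYWORDS**
Choquet integral, Choquet kernels, Grothendieck inequality, measure correction, monotone classification, semidefinite programming

## 1 | INTRODUCTION

In many classification tasks, the direction in which each attribute acts is known before any data are seen. A higher income should not lower a credit score, and a worse laboratory value should not lower a predicted risk. A model that is to respect such knowledge must do so on all inputs, including those far from the training data. The Choquet integral with respect to a capacity has this property, and it also expresses interactions among attributes.

The price is that a capacity on $m$ attributes is subject to $m2^{m-1}$ inequalities. Limiting the interactions to order $k$ leaves $O(m^k)$ parameters, but from $k=3$ on it is NP-hard even to check the inequalities. Fallah Tehrani, Strickert, and Ahrens (2020) therefore proceed in two steps:

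- Learn a set function with the Choquet kernel, ignoring monotonicity.
- Replace it by a nearest capacity.

The first step takes polynomial time, whereas the second works on the entire lattice of subsets. We ask whether the second step can be made polynomial with a loss that does not grow with $m$.

We study *upper corrections*. These return a monotone set function that lies nowhere below the input. An upper correction has *distortion* $K$ if it raises every value of a monotone input by a factor of at most $K$. Our results are as follows.

- At order 3, there is a polynomial-time upper correction with distortion 7 (Theorems 1 and 2).
- This correction comes from a function that is convex in the parameters, so it can be built into training. The resulting learner always outputs a capacity. Under any distribution with binary labels, it matches the absolute loss of the best 3-additive capacity up to a factor of 7 and an arbitrarily small additive term (Theorem 3).
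- Unless P = NP, polynomial-time upper corrections cannot have distortion arbitrarily close to 1 at order 3, and cannot have constant distortion at any order $k\ge4$ (Theorem 4).
- Non-negative Möbius coefficients, the simplest sufficient condition for monotonicity, can cost a factor of $m^{1/15}$ already at order 3 (Theorem 5).

These guarantees are multiplicative. We do not compute a nearest capacity, and we do not solve the monotone soft margin problem exactly.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 constructs and analyses the correction, and Section 5 applies it to classification. Section 6 contains the lower bounds.

## 2 | RELATED WORK

Methods that guarantee monotonicity on the whole input space fall roughly into two groups:

- **Approaches that constrain the model.** Fallah Tehrani, Cheng, Dembczyński, and Hüllermeier (2012) impose all monotonicity inequalities on the capacity. At order 2, these admit a description of polynomial size (Hüllermeier & Fallah Tehrani, 2013). In general, recognizing monotone polynomials is NP-hard (Crama, 1989), and degree 3 suffices for hardness (Pownuk, Longpré, & Kreinovich, 2013; see also Theorem 4). Liu, Han, Zhang, and Liu (2020) certify networks by mixed integer programming. Curmei and Hall (2020) require sum-of-squares certificates for the derivatives of a polynomial, which leads to a hierarchy of semidefinite programs.

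- **Approaches that correct a trained model.** Sivaraman, Farnadi, Millstein, and Van den Broeck (2020) predict with the monotone envelope of a network, which they compute by an exact solver. Gergatsouli, Lucier, and Tzamos (2020) restore monotonicity of a black box at a cost exponential in the dimension. Under the uniform distribution on $\{0,1\}^m$, local correction yields monotone hypotheses in time $2^{\tilde O(\sqrt m/\varepsilon)}$ (Lange, Rubinfeld, & Vasilyan, 2022; Lange & Vasilyan, 2023).

Our method belongs to the second group. It replaces the monotone envelope by a standard relaxation of the kind introduced by Lovász and Schrijver (1991) and Lasserre (2001). The contribution is the analysis. To our knowledge, no polynomial-time correction with a dimension-free guarantee was known beyond order 2.

The known bounds for such relaxations do not give a constant. For quadratic polynomials, Grothendieck's inequality bounds the relaxation by a constant times the supremum norm (Alon & Naor, 2006; Grothendieck, 1953). If only a one-sided bound on a quadratic form is available, the loss is logarithmic in the dimension (Charikar & Wirth, 2004), and this is tight (Alon, Makarychev, Makarychev, & Naor, 2006). For general cubic polynomials, the gap is unbounded at every fixed level of the hierarchy (Grigoriev, 2001).

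We show that monotonicity restores a constant bound at degree 3. Gaussian sign rounding and the positivity of entrywise powers are classical tools here (Grothendieck, 1953; Nesterov, 1998). So is the device of bounding a remainder by the quantity to be estimated. The new step is to apply them to a whole family of matrices with a common upper bound.

## 3 | THE DISCRETE CHOQUET INTEGRAL

### 3.1 | Games and capacities

Let $[m]=\{1,\dots,m\}$. A *game* is a function $v:2^{[m]}\to\mathbb R$ with $v(\emptyset)=0$. It is *monotone* if $v(A)\le v(B)$ whenever $A\subseteq B$. A *capacity* is a monotone game with $v([m])=1$.

The Möbius coefficients $a_v(T)$ are determined by
$$v(A)=\sum_{\emptyset\ne T\subseteq A}a_v(T).$$
We call $v$ *$k$-additive* if $a_v(T)=0$ for $|T|>k$ (Grabisch, 1997). Equivalently, its multilinear extension
$$p_v(x)=\sum_T a_v(T)\prod_{i\in T}x_i$$
has degree at most $k$. If $v$ is monotone, each derivative $\partial_ip_v$ is non-negative at the vertices of $[0,1]^m$. Being multilinear, it is then non-negative on the whole cube.

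The Choquet integral of $x\in[0,1]^m$ is
$$C_v(x)=\int_0^1v(\{i:x_i>t\})\,dt=\sum_Ta_v(T)\min_{i\in T}x_i. \tag{1}$$
It requires at most $m$ values of $v$. It is nondecreasing in $x$ if $v$ is monotone, and $u\le v$ implies $C_u\le C_v$.

A support vector machine with the $k$-additive Choquet kernel returns a $k$-additive game. For fixed $k$, its coefficients can be read off the dual solution in polynomial time.

### 3.2 | Upper corrections

**Definition 1** An *upper correction of order $k$ with distortion $K$* is a deterministic algorithm that receives the rational Möbius coefficients of a $k$-additive game $v$ and a set $A$. It returns a number $v^\sharp(A)$ such that:

1. $v^\sharp$ is a monotone game, for every $v$;
2. $v^\sharp\ge v$, for every $v$;
3. $v^\sharp\le Kv$, whenever $v$ is monotone.

The monotone envelope $A\mapsto\max_{B\subseteq A}v(B)$ has distortion 1, but its direct evaluation takes exponential time.

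For $k\le2$, distortion 1 is attainable in polynomial time. The derivatives of $p_v$ are affine, so monotonicity is easy to test. One returns $v$ if the test succeeds, and $A\mapsto\sum_{T\subseteq A}|a_v(T)|$ otherwise.

## 4 | MEASURE CORRECTION BY SEMIDEFINITE PROGRAMMING

### 4.1 | The semidefinite envelope

A *pseudo-expectation on $A$* is a linear functional $\tilde E$ on the functions $\{0,1\}^A\to\mathbb R$ of degree at most 3 such that
$$\tilde E[1]=1,\qquad \tilde E[x_i\,\ell^2]\ge0,\qquad \tilde E[(1-x_i)\,\ell^2]\ge0 \tag{2}$$
for all $i\in A$ and all affine functions $\ell$. It is described by the moments $z_T=\tilde E[\prod_{i\in T}x_i]$ with $1\le|T|\le3$. In these variables, (2) amounts to $2|A|$ semidefinite constraints of size $|A|+1$.

All moments lie in $[-1,1]$. Indeed, $\ell=1$ and $\ell=x_j$ give $0\le z_{\{i,j\}}\le z_{\{j\}}\le1$. The Cauchy–Schwarz inequality for the form $\ell\mapsto\tilde E[x_i\ell^2]$ then gives $z_{\{i,j,l\}}^2\le z_{\{i,j\}}z_{\{i,l\}}\le1$.

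For a 3-additive game $v$, we define the *semidefinite envelope*
$$\hat v(A)=\max\{\tilde E[p_v]:\tilde E\text{ is a pseudo-expectation on }A\}, \tag{3}$$
where the variables outside $A$ are set to zero.

**Proposition 1** *Let $v$ and $u$ be 3-additive games.*

*(a) $\hat v$ is a monotone game, and $\hat v\ge v$.*

*(b) The map $v\mapsto\hat v(A)$ is convex, and $|\hat v(A)-\hat u(A)|\le\|a_v-a_u\|_1$.*

*(c) For rational $v$ and $\zeta\in(0,1)$, there is a monotone game $v^\sharp$ with $\hat v\le v^\sharp\le\hat v+\zeta$ that is exactly computable in time polynomial in $m$ and the encoding lengths of $v$ and $\zeta$. Moreover, $v^\sharp(A)=0$ if $v$ vanishes on all subsets of $A$.*

**Proof.** Clearly $\hat v(\emptyset)=0$. Evaluation at the all-ones point of $\{0,1\}^A$ is a pseudo-expectation, so $\hat v(A)\ge v(A)$.

A pseudo-expectation on $A$ extends to any $B\supseteq A$ by setting the new variables to zero. For a new index $i$, the conditions in (2) reduce to $0\ge0$ and $\tilde E[\ell^2]\ge0$. The latter is the sum of the two conditions for an old index, and is trivial if $A=\emptyset$. This proves (a).

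Part (b) holds because $\hat v(A)$ is a maximum of linear functions of $a_v$ with coefficients in $[-1,1]$. Part (c) concerns numerical accuracy and is proved in the Appendix. ∎

**Example:** The envelope can move a capacity. On three attributes, put $u_i=1-x_i$ and let $p_\mu=1-u_1u_2u_3$, so that $C_\mu$ is the maximum. The values $\tilde E[u_i]=1/2$, $\tilde E[u_iu_j]=1/8$ for $i\ne j$, and $\tilde E[u_1u_2u_3]=-1/16$ satisfy (2). Hence $\hat\mu(\{1,2,3\})\ge17/16$.

Our main result says that such errors do not accumulate as $m$ grows.

**Theorem 1** *Every monotone 3-additive game $\mu$ satisfies*
$$\mu(A)\le\hat\mu(A)\le6.98\,\mu(A)\qquad\text{for all }A\subseteq[m].$$
*More generally, let $v$ be any 3-additive game, and let*
$$\delta_i(A)=\max\Big\{0,\ \max_{B\subseteq A\setminus\{i\}}\big(v(B)-v(B\cup\{i\})\big)\Big\}$$
*be the largest violation of monotonicity caused by attribute $i$ within $A$. Then*
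$$\hat v(A)\le6.98\Big(v(A)+\sum_{i\in A}\delta_i(A)\Big).$$

### 4.2 | An inequality for dominated families of matrices

We write $\langle X,Y\rangle=\sum_{j,l}X_{jl}Y_{jl}$. The symbol $\circ$ denotes the entrywise product, $X^{\circ r}$ the entrywise power, and $\preceq$ the semidefinite order.

A family $(M;L_1,\dots,L_n)$ of symmetric $N\times N$ matrices is *dominated* if
$$0\preceq L_i\preceq M\ \text{ for all }i,\qquad M_{jj}\le1\ \text{ for all }j.$$

**Lemma 1** *Let $q_i(w)=\beta_i+w^\top Q_iw$ for $i=1,\dots,n$, where each $Q_i$ is symmetric with zero diagonal. Suppose that*
$$q_i(w)\ge0\quad\text{and}\quad\sum_{i=1}^nq_i(w)\le S\qquad\text{for all }w\in\{-1,1\}^N.$$
*Put $\beta=\sum_i\beta_i$. Then every dominated family satisfies*
$$-\sum_i\langle Q_i,L_i\rangle\le1.9\,\beta+0.502\,S.$$

**Proof.** Each $\beta_i$ is the mean of $q_i$ on the cube, so $\beta_i\ge0$. Put $Q=\sum_iQ_i$ and
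$$V^\pm=\max\Big(\pm\sum_i\langle Q_i,L_i\rangle\Big),\qquad G^\pm=\max\big(\pm\langle Q,X\rangle\big).$$
The first maximum is over dominated families. The second is over matrices $X\succeq0$ with diagonal entries at most 1. Both sets are compact, so the four numbers are finite. We have to bound $V^-$.

*Step 1: two closure properties.* If $(M;L_i)$ is dominated, so is $(M;M-L_i)$. Since
$$\sum_i\langle Q_i,L_i\rangle=\langle Q,M\rangle-\sum_i\langle Q_i,M-L_i\rangle,$$
we obtain
$$V^+\le G^++V^-. \tag{4}$$

The family $(M^{\circ r};L_i^{\circ r})$ is also dominated, for every integer $r\ge1$. This follows from the Schur product theorem and the identity
$$M^{\circ r}-L_i^{\circ r}=(M-L_i)\circ\sum_{s=0}^{r-1}M^{\circ s}\circ L_i^{\circ(r-1-s)}.$$

*Step 2: rounding.* Let $\rho=\sqrt3/2$. For $|t|\le1$, we can write
$$\rho^{-1}\arcsin(\rho t)=t+\sum_{r\ge3}c_rt^r,\qquad c_r\ge0.$$
Set
$$\lambda=\sum_{r\ge3}c_r=\frac{2\pi}{3\sqrt3}-1=0.20919\ldots,\qquad\kappa=\frac{\pi}{2\rho}=1.81379\ldots$$

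Let $X\succeq0$ have diagonal entries at most 1. Raise the diagonal of $\rho X$ to 1, take a centred Gaussian vector with this covariance, and let $w$ be its vector of signs. Then $\mathbb E[w_jw_l]=\frac2\pi\arcsin(\rho X_{jl})$ for $j\ne l$. Hence every symmetric $R$ with zero diagonal satisfies
$$\kappa\,\mathbb E[w^\top Rw]=\langle R,X\rangle+\sum_{r\ge3}c_r\langle R,X^{\circ r}\rangle. \tag{5}$$

Apply (5) with $R=Q_i$ and $X=L_i$. The left side is at least $-\kappa\beta_i$. Sum over $i$, and note that $\sum_i\langle Q_i,L_i^{\circ r}\rangle\le V^+$ by Step 1. This gives
$$V^-\le\kappa\beta+\lambda V^+. \tag{6}$$

Next apply (5) with $R=Q$. Since $-\beta\le w^\top Qw\le S-\beta$, we get
$$G^+\le\kappa(S-\beta)+\lambda G^-,\qquad G^-\le\kappa\beta+\lambda G^+. \tag{7}$$

*Step 3: solving the inequalities.* From (7),
$$G^+\le\frac{\kappa\,(S-(1-\lambda)\beta)}{1-\lambda^2}.$$
From (4) and (6), $(1-\lambda)V^-\le\kappa\beta+\lambda G^+$. Together, these yield
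$$V^-\le\frac{\kappa}{1-\lambda^2}\,\beta+\frac{\kappa\lambda}{(1-\lambda)(1-\lambda^2)}\,S.$$
The two coefficients are $1.8968\ldots$ and $0.5017\ldots$ ∎

### 4.3 | The distortion of the envelope

**Proof of Theorem 1.** The lower bound is Proposition 1(a). For the upper bound, fix $A$ and let $p$ be $p_\mu$ with the variables outside $A$ set to zero. If $\mu(A)=0$, then $p=0$ and there is nothing to prove. Otherwise we scale so that $p(\mathbf 1)=\mu(A)=1$. Then $0\le p\le1$ on $[0,1]^A$.

For $i\in A$, define
$$\psi_i(x)=\int_0^1\partial_ip\big(x+t(\mathbf 1-x)\big)\,dt.$$
This polynomial is multilinear, has degree at most 2, and is non-negative on the cube. Integrating along the segment from $x$ to $\mathbf 1$ gives
$$1-p(x)=\sum_{i\in A}(1-x_i)\,\psi_i(x). \tag{8}$$

Put $w_0=1$ and $w_j=2x_j-1$ for $j\in A$. After multiplying the linear terms by $w_0$, we can write
$$\psi_i(x)=\beta_i+w^\top Q_iw,$$
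where $Q_i$ is symmetric with zero diagonal. The right side is unchanged under $w\mapsto-w$. Bounds for the $\psi_i$ on $\{0,1\}^A$ therefore hold for all sign vectors $w$, including those with $w_0=-1$. We now estimate the two parameters of Lemma 1.

*1. We have $\beta\le2$.* The number $\beta_i$ is the mean of $\psi_i$ on $\{0,1\}^A$, which equals $\psi_i(\tfrac12\mathbf 1)$ by multilinearity. Evaluating (8) at $\tfrac12\mathbf 1$ gives
$$\beta=2\big(1-p(\tfrac12\mathbf 1)\big)\le2.$$

*2. We may take $S=13/3$.* Fix $x\in\{0,1\}^A$ and let $f(s,t)=p(sx+t(\mathbf 1-x))$. This polynomial has degree at most 3. On $[0,1]^2$, it is nondecreasing in each variable and takes values in $[0,1]$. By (8) and the definition of $\psi_i$,
$$\sum_{i:x_i=0}\psi_i(x)=1-p(x),\qquad\sum_{i:x_i=1}\psi_i(x)=\int_0^1\partial_sf(1,t)\,dt.$$

Every polynomial $g$ of degree at most 2 satisfies $\int_0^1g=\frac34g(\frac13)+\frac14g(1)$. Applied to the non-negative function $g=\partial_sf(\cdot,t)$, this shows that
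$$\partial_sf(1,t)\le4\big(f(1,t)-f(0,t)\big)\le4f(1,t).$$
Simpson's rule is exact for cubics, and $f(1,0)=p(x)$. Hence $\int_0^1f(1,t)\,dt\le(p(x)+5)/6$. Altogether,
$$\sum_{i\in A}\psi_i(x)\le1-p(x)+\tfrac23\big(p(x)+5\big)\le\tfrac{13}3.$$

Now let $\tilde E$ be a pseudo-expectation on $A$, and put
$$M=\tilde E[ww^\top],\qquad L_i=\tilde E[(1-x_i)\,ww^\top].$$
By (2), both $L_i$ and $M-L_i=\tilde E[x_iww^\top]$ are positive semidefinite. The diagonal entries of $M$ equal 1, so this family is dominated. Apply $\tilde E$ to (8). Using $\beta_i\,\tilde E[1-x_i]\ge0$ and Lemma 1, we find
$$\tilde E[p]=1-\sum_i\beta_i\,\tilde E[1-x_i]-\sum_i\langle Q_i,L_i\rangle\le1+1.9\cdot2+0.502\cdot\tfrac{13}3<6.98.$$
This proves the first assertion.

For a general $v$, the game $u(B)=v(B)+\sum_{i\in B}\delta_i(A)$ is 3-additive and monotone on the subsets of $A$. Since $\tilde E[x_i]\ge0$, we have $\tilde E[p_v]\le\tilde E[p_u]\le6.98\,u(A)$. ∎

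**Theorem 2** *There is a polynomial-time upper correction of order 3 with distortion 7.*

**Proof.** Let $D$ be a common denominator of the coefficients of $v$. Use the game $v^\sharp$ of Proposition 1(c) with $\zeta=1/(50D)$. It is monotone and satisfies $v^\sharp\ge\hat v\ge v$.

Suppose that $v$ is monotone. If $v(A)=0$, then $v$ vanishes on all subsets of $A$, so $v^\sharp(A)=0$. Otherwise $v(A)\ge1/D$, and Theorem 1 gives $v^\sharp(A)\le6.98\,v(A)+\zeta\le7v(A)$. ∎

By (1), the corrected integral can be evaluated in polynomial time. For monotone $v$, it satisfies $C_v\le C_{v^\sharp}\le7C_v$ on $[0,1]^m$. The corrected game need not be 3-additive, but it is described by the $O(m^3)$ coefficients of $v$.

## 5 | BINARY CLASSIFICATION USING THE CORRECTED MEASURE

If the correction is applied only after training, its guarantee depends on the violations $\delta_i(A)$ of the trained game. We can remove this dependence by using the envelope during training.

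Let examples $(x,y)\in[0,1]^m\times\{0,1\}$ be drawn independently from an arbitrary distribution. A score $t$ incurs the loss $\ell_y(t)$. We assume that $\ell_0,\ell_1:\mathbb R\to[0,\infty)$ are convex, $\Lambda$-Lipschitz with $\Lambda\ge1$, and computable in polynomial time. We also assume that $\ell_0$ is nondecreasing and $\ell_1$ is nonincreasing. Running times may depend polynomially on the encoding length of the examples.

**Theorem 3** *Under these assumptions, there is an algorithm that, given $\varepsilon,\delta\in(0,1)$, uses $\mathrm{poly}(m,\Lambda,1/\varepsilon,\log(1/\delta))$ examples and time. It always returns a description of a capacity $\nu$ that can be evaluated in polynomial time. With probability at least $1-\delta$, every 3-additive capacity $\mu$ satisfies*
$$\mathbb E\big[\ell_y(C_\nu(x))\big]\le\mathbb E\big[\,y\,\ell_1(C_\mu(x))+(1-y)\,\ell_0(7C_\mu(x))\,\big]+\varepsilon. \tag{9}$$

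**Proof.** Let $d\le m^3$ be the number of coefficients of a 3-additive game. Let $\mathcal V$ be the set of such games with all coefficients in $[-4,4]$. By Möbius inversion, $\mathcal V$ contains every 3-additive capacity.

For $A\ne[m]$, put
$$v_-(A)=\min\{1,v(A)\},\qquad v_+(A)=\hat v(A),$$
and set $v_-([m])=v_+([m])=1$. Define the training loss
$$J(v;x,y)=y\,\ell_1\big(C_{v_-}(x)\big)+(1-y)\,\ell_0\big(C_{v_+}(x)\big).$$
By (1) and Proposition 1(b), $C_{v_-}(x)$ is concave in $v$ and $C_{v_+}(x)$ is convex in $v$. Both are 1-Lipschitz in the $\ell_1$ norm of the coefficients. Hence $J$ is convex and $\Lambda$-Lipschitz in that norm.

The algorithm finds $v^*\in\mathcal V$ that minimizes the sample mean of $J$ up to $\varepsilon/4$. This is the minimization over a box of a convex function that can be evaluated to any precision in polynomial time. The ellipsoid method does it in polynomial time (Grötschel, Lovász, & Schrijver, 1988, Chapter 4). Using Proposition 1(c) with $\zeta=\varepsilon/(4\Lambda)$, the algorithm outputs
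$$\nu(A)=\min\{1,(v^*)^\sharp(A)\}\quad\text{for }A\ne[m],\qquad\nu([m])=1.$$
This is a capacity, and $v^*_-\le\nu\le v^*_++\zeta$. By the monotonicity of the two losses, every $(x,y)$ satisfies
$$\ell_y(C_\nu(x))\le J(v^*;x,y)+\varepsilon/4. \tag{10}$$

On $\mathcal V$, the function $J(v;x,y)-\ell_y(0)$ is bounded in absolute value by $4d\Lambda$. The box $\mathcal V$ has an $\varepsilon/(16\Lambda)$-net in the $\ell_1$ norm with $(O(d\Lambda/\varepsilon))^d$ points. By Hoeffding's inequality and a union bound, a sample of size
$$O\!\left(\frac{d^2\Lambda^2}{\varepsilon^2}\Big(d\log\frac{2d\Lambda}{\varepsilon}+\log\frac1\delta\Big)\right)$$
suffices for the following event to have probability at least $1-\delta$: for all $v\in\mathcal V$, the sample mean of this function is within $\varepsilon/4$ of its expectation.

The subtracted term does not depend on $v$. On this event, therefore, every 3-additive capacity $\mu$ satisfies
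$$\mathbb E[J(v^*;x,y)]\le\mathbb E[J(\mu;x,y)]+3\varepsilon/4. \tag{11}$$
Finally, $\mu_-=\mu$, and $\mu_+\le7\mu$ by Theorem 1. Combining this with (10) and (11) gives (9). ∎

**Corollary 1** *With probability at least $1-\delta$, the following guarantees can be attained.*

*(a) In time $\mathrm{poly}(m,1/\varepsilon,\log(1/\delta))$, one obtains a capacity $\nu$ with*
$$\mathbb E|C_\nu(x)-y|\le7\min_\mu\mathbb E|C_\mu(x)-y|+\varepsilon,$$
*where $\mu$ ranges over the 3-additive capacities.*

*(b) Let $b_0,b_1\in[0,1]$ be given, with $b_1-7b_0=2\gamma>0$. Suppose that some 3-additive capacity has $C_\mu\le b_0$ on the negative class and $C_\mu\ge b_1$ on the positive class. In time $\mathrm{poly}(m,1/\gamma,1/\varepsilon,\log(1/\delta))$, one obtains a monotone Choquet classifier with error probability at most $\varepsilon$.*

**Proof.** For (a), take $\ell_0(t)=\max\{t,0\}$ and $\ell_1(t)=\max\{1-t,0\}$.

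For (b), take $\ell_0(t)=\max\{t-7b_0,0\}/\gamma$ and $\ell_1(t)=\max\{b_1-t,0\}/\gamma$. The expectation on the right of (9) is then zero. Predict 1 when $C_\nu(x)>7b_0+\gamma$. Every wrong prediction has loss at least 1. ∎

For instance, part (b) applies if some 3-additive capacity scores all positive examples at 0.9 or more and all negative examples at 0.1 or less.

## 6 | LIMITS OF MEASURE CORRECTION

### 6.1 | Orders three and four

**Theorem 4** *Assume that $\mathrm P\ne\mathrm{NP}$.*

*(a) There is a constant $c>0$ such that no polynomial-time upper correction of order 3 has distortion $1+c$.*

*(b) For $k\ge4$, no polynomial-time upper correction of order $k$ has constant distortion.*

**Proof of Theorem 4.** Part (a) is deferred to the Appendix. For (b), it suffices to treat $k=4$.

We use the following theorem of Håstad (2001). Consider systems of equations $\xi_i\xi_j\xi_l=\sigma$ in $n$ unknowns from $\{-1,1\}$, each equation having three distinct unknowns. For every $\eta>0$, it is NP-hard to distinguish two cases:

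- **YES:** some assignment satisfies at least a fraction $1-\eta$ of the equations.
- **NO:** every assignment satisfies at most a fraction $1/2+\eta$.

Let $e=(i,j,l;\sigma)$ be a random equation with its unknowns in random order, and put
$$\Theta(\xi,\xi',\xi'')=\mathbb E_e[\sigma\,\xi_i\xi'_j\xi''_l],\qquad F(\xi)=\Theta(\xi,\xi,\xi).$$
In the YES case, $F(\xi)\ge1-2\eta$ for some sign vector $\xi$. In the NO case, $|F|\le2\eta$ on $[-1,1]^n$, because $F$ is odd and multilinear. Polarization then gives, for all sign vectors $\xi,\xi',\xi''$,
$$|\Theta(\xi,\xi',\xi'')|=\frac1{24}\Big|\sum_{\alpha,\alpha'=\pm1}\alpha\alpha'F(\xi+\alpha\xi'+\alpha'\xi'')\Big|\le\frac{4\cdot27\cdot2\eta}{24}=9\eta. \tag{12}$$

We build a quartic polynomial in which every partial derivative contains a full copy of the system. The attributes are the pairs $(g,\tau)$ with $g\in\{1,2,3,4\}$ and $\tau\in[n]^3$. Draw four independent ordered equations $e_1,\dots,e_4$ with signs $\sigma_1,\dots,\sigma_4$. Equation $e_h$ hands its three indices, in order, to the three groups $g\ne h$. In this way, group $g$ receives a triple $\tau_g$, with one index from each $e_h$, $h\ne g$.

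For a sign vector $s$ indexed by the attributes, define
$$P(s)=\mathbb E\Big[\sigma_1\sigma_2\sigma_3\sigma_4\prod_{g=1}^4s_{g,\tau_g}\Big],\qquad\pi_{g,\tau}=\Pr[\tau_g=\tau].$$
The weights $\pi_{g,\tau}$ sum to 4. Let $s^A$ equal $1$ on $A$ and $-1$ elsewhere, and set
$$v(A)=P(s^\emptyset)-P(s^A)+18\eta\sum_{(g,\tau)\in A}\pi_{g,\tau}.$$
For rational $\eta$, this is a 4-additive game whose coefficients are computable in polynomial time. Since $P(s^\emptyset)=P(s^{[m]})=(\mathbb E\,\sigma)^4\ge0$, we have $v([m])=72\eta$.

*The NO case.* The derivative of $P$ with respect to $s_{g,\tau}$ is
$$\mathbb E\Big[\mathbf 1\{\tau_g=\tau\}\,\sigma_1\sigma_2\sigma_3\sigma_4\prod_{g'\ne g}s_{g',\tau_{g'}}\Big].$$
Condition on the three equations other than $e_g$. They determine $\tau_g$. Each factor $s_{g',\tau_{g'}}$ then depends only on the one index that $e_g$ hands to $g'$. Up to sign, the remaining expectation over $e_g$ is thus a value of $\Theta$ at three sign vectors.

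By (12), the derivative is at most $9\eta\,\pi_{g,\tau}$ in absolute value. Adding $(g,\tau)$ to $A$ therefore changes $P(s^A)$ by at most $18\eta\,\pi_{g,\tau}$, so $v$ is monotone. An upper correction with distortion $K$ must return $v^\sharp([m])\le72\eta K$.

*The YES case.* Put $s_{g,(i,j,l)}=\xi_i\xi_j\xi_l$, and then reverse all signs in group 1. By independence, $P(s)=-F(\xi)^4$. The set $A$ with $s^A=s$ thus has $v(A)\ge(1-2\eta)^4$. Any upper correction must return
$$v^\sharp([m])\ge v^\sharp(A)\ge v(A)\ge(1-2\eta)^4.$$

Given $K$, choose $\eta<1/4$ with $72\eta K<(1-2\eta)^4$. A single evaluation of $v^\sharp$ then separates the two cases. ∎

**TABLE 1** Distortion attainable by polynomial-time upper corrections. The lower bounds assume P ≠ NP.

| Order | Attainable | Not attainable |
|---|---|---|
| $k\le2$ | $1$ | – |
| $k=3$ | $7$ | $1+c$, for some $c>0$ |
| $k\ge4$ | – | any constant |

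### 6.2 | Non-negative Möbius coefficients

One might hope to avoid semidefinite programming by using belief functions, or sums of small monotone pieces such as minima and maxima of a few attributes. The next result excludes this for pointwise approximation, without any complexity assumption.

**Theorem 5** *For every $m=3^L$, there is a 3-additive capacity $\mu$ on $m$ attributes with the following property. Let $b$ be a game with $\mu\le b\le K\mu$.*

*(a) If all Möbius coefficients of $b$, of any order, are non-negative, then $K\ge(14/13)^L\ge m^{1/15}$.*

*(b) If $b$ is a sum of monotone games, each depending on at most $r$ attributes, then $K\ge2^{-r}m^{1/15}$.*

**Proof.** Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Index the attributes by $i\in\{1,2,3\}^L$, and put
$$u_i=u_{i_1}\otimes\dots\otimes u_{i_L},\qquad H(A)=\sum_{i\in A}u_iu_i^\top,\qquad\mu(A)=\operatorname{tr}\big(H(A)^3\big).$$
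This game is 3-additive. It is monotone because adding a positive semidefinite matrix lowers no eigenvalue. We omit its normalization, which does not affect $K$.

For $L=1$, the game takes the values $1$, $7/2$ and $27/4$ on sets of size 1, 2 and 3. For general $L$, its value on a product set is the product of these values over the factors.

Let $\mathcal F$ consist of the three pairs in $\{1,2,3\}$. Let $\mathcal G$ consist of the three singletons and the full set. A set of size 1, 2 or 3 lies in 2, 1 or 0 members of $\mathcal F$, respectively, and in 2, 1 or 1 members of $\mathcal G$.

Write $\mathcal F^L$ and $\mathcal G^L$ for the corresponding families of product sets. A set $T$ lies in a product exactly when each of its projections lies in the corresponding factor. So every nonempty $T$ lies in at most as many members of $\mathcal F^L$ as of $\mathcal G^L$. Under the hypothesis of (a), it follows that
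$$\Big(\frac{21}2\Big)^L=\sum_{A\in\mathcal F^L}\mu(A)\le\sum_{A\in\mathcal F^L}b(A)\le\sum_{A\in\mathcal G^L}b(A)\le K\Big(\frac{39}4\Big)^L.$$
This proves (a), since $(14/13)^{15}>3$.

For (b), write each summand of $b$ as a non-negative combination of $\{0,1\}$-valued monotone games on the same attributes. Replace each such game by the function that counts its minimal sets of value 1 contained in $A$. There are at most $2^r$ such sets. The result is a game $b'$ with non-negative coefficients and $b\le b'\le2^rb$. Now apply (a) to $b'$. ∎

## 7 | CONCLUDING REMARKS

At order 3, monotonicity is NP-hard to check, yet it can be enforced in polynomial time with distortion 7. The same construction gives a distribution-free learner for binary labels whose output is always a monotone Choquet integral. Unless P = NP, order 3 is the last order at which polynomial-time upper corrections have constant distortion.

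The best constant at order 3 is not determined here, and we have not tested the method on data. The main question left open concerns $k\ge4$. Theorem 4(b) uses the requirement that a correction never lowers its input. It does not exclude a constant-factor method that may discard part of the input, nor a constant-factor learner for those orders.

## REFERENCES

Alon, N., Feige, U., Wigderson, A., & Zuckerman, D. (1995). Derandomized graph products. *Computational Complexity*, 5, 60–75.

Alon, N., Makarychev, K., Makarychev, Y., & Naor, A. (2006). Quadratic forms on graphs. *Inventiones Mathematicae*, 163, 499–522.

Alon, N., & Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35, 787–803.

Charikar, M., & Wirth, A. (2004). Maximizing quadratic programs: Extending Grothendieck's inequality. In *Proceedings of FOCS* (pp. 54–60).

Crama, Y. (1989). Recognition problems for special classes of polynomials in 0–1 variables. *Mathematical Programming*, 44, 139–155.

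Curmei, M., & Hall, G. (2020). Shape-constrained regression using sum of squares polynomials. arXiv:2004.03853.

Fallah Tehrani, A., Cheng, W., Dembczyński, K., & Hüllermeier, E. (2012). Learning monotone nonlinear models using the Choquet integral. *Machine Learning*, 89, 183–211.

Fallah Tehrani, A., Strickert, M., & Ahrens, D. (2020). A class of monotone kernelized classifiers on the basis of the Choquet integral. *Expert Systems*, 37, e12506.

Gergatsouli, E., Lucier, B., & Tzamos, C. (2020). Black-box methods for restoring monotonicity. arXiv:2003.09554.

Grabisch, M. (1997). k-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems*, 92, 167–189.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 613–622.

Grothendieck, A. (1953). Résumé de la théorie métrique des produits tensoriels topologiques. *Boletim da Sociedade de Matemática de São Paulo*, 8, 1–79.

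Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48, 798–859.

Hüllermeier, E., & Fallah Tehrani, A. (2013). Efficient learning of classifiers based on the 2-additive Choquet integral. In *Computational intelligence in intelligent data analysis* (pp. 17–29). Springer.

Lange, J., Rubinfeld, R., & Vasilyan, A. (2022). Properly learning monotone functions via local correction. arXiv:2204.11894.

Lange, J., & Vasilyan, A. (2023). Agnostic proper learning of monotone functions: Beyond the black-box correction barrier. arXiv:2304.02700.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11, 796–817.

Liu, X., Han, X., Zhang, N., & Liu, Q. (2020). Certified monotonic neural networks. In *Advances in Neural Information Processing Systems 33*.

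Lovász, L., & Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1, 166–190.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9, 141–160.

Pownuk, A., Longpré, L., & Kreinovich, V. (2013). *Checking monotonicity is NP-hard even for cubic polynomials*. Technical report, University of Texas at El Paso.

Sivaraman, A., Farnadi, G., Millstein, T., & Van den Broeck, G. (2020). Counterexample-guided learning of monotonic neural networks. In *Advances in Neural Information Processing Systems 33*.

## APPENDIX

**Proof of Proposition 1(c).** The feasible moment vectors in (3) form a convex set with all coordinates in $[-1,1]$. This set contains the moment vectors of the points $\mathbf 1_B$ with $B\subseteq A$ and $|B|\le3$. These span a simplex with one vertex at the origin. Its edge matrix is the inclusion matrix, whose inverse has entries in $\{0,\pm1\}$ by Möbius inversion.

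The feasible set therefore contains a ball of inverse polynomial radius around the centroid of this simplex. It also has a polynomial-time separation oracle. Put $\zeta'=\zeta/(m+1)$. The ellipsoid method (Grötschel et al., 1988) then computes, deterministically and in polynomial time, a rational number
$$\tilde v(A)\in[\hat v(A),\ \hat v(A)+\zeta'].$$

Call $A$ *null* if $a_v(T)=0$ for all $T\subseteq A$, that is, if $v$ vanishes on all subsets of $A$. Put $v^\sharp(A)=0$ for null sets, and $v^\sharp(A)=\tilde v(A)+\zeta'|A|$ otherwise. Then $\hat v\le v^\sharp\le\hat v+\zeta$.

Let $A\subsetneq B$. If $A$ is null, then $v^\sharp(A)=0\le v^\sharp(B)$. Otherwise neither set is null, and
$$v^\sharp(A)\le\hat v(A)+\zeta'(|A|+1)\le\hat v(B)+\zeta'|B|\le v^\sharp(B).$$
Thus $v^\sharp$ is exactly monotone. ∎

**Proof of Theorem 4(a).** By Alon, Feige, Wigderson, and Zuckerman (1995), there is a constant $\Delta$ such that it is NP-hard to approximate, within a factor of 4, the independence number $\alpha(G)$ of graphs of maximum degree at most $\Delta$.

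Let $G$ be such a graph on $[m]$. We have $\alpha(G)\ge m/(\Delta+1)$. Let $e(B)$ be the number of edges inside $B$. For each integer $s$ with $m/(\Delta+1)\le s\le m$, define
$$u(B)=s|B|-\binom{|B|}2+|B|\,e(B),\qquad v(A)=u([m])-u([m]\setminus A).$$
Both games are 3-additive, and $v([m])=u([m])\le(\Delta+1)m^2$. Put $c=(\Delta+1)^{-3}$, and suppose that a polynomial-time upper correction has distortion $1+c$.

- Suppose that $\alpha(G)\le s$. Deleting one endpoint of each edge inside $B$ leaves an independent set, so $e(B)\ge|B|-s$. For $i\notin B$, it follows that
$$u(B\cup\{i\})-u(B)\ge s-|B|+e(B)\ge0.$$
Hence $u$ and $v$ are monotone, and
$$v^\sharp([m])-v([m])\le c(\Delta+1)m^2\le s^2.$$

- Suppose that $\alpha(G)\ge4s$. An independent set $B$ of size $4s$ has $u(B)=2s-4s^2\le-2s^2$. Hence
$$v^\sharp([m])\ge v([m]\setminus B)\ge v([m])+2s^2.$$

The least admissible $s$ with $v^\sharp([m])-v([m])\le s^2$ can be found in polynomial time, and it satisfies $s\le\alpha(G)<4s$. This implies P = NP. ∎
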